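# Limits of Local Signal Adaptivity: A Sharp, Width-Independent Feature Threshold for Large-Batch SGD from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Karp, Winston, Li and Singh showed that a one-filter soft-thresholding CNN trained by SGD finds a signal patch among $k$ Gaussian noise patches. They remarked that the result extends to many orthogonal features. We determine how far it extends when each image shows one of $r$ orthonormal features. We keep their training regime: fixed output weights, small initialization, small steps, and batches that grow polynomially with the training time. We allow any noise level $\log k/\sqrt k\le\sigma\le 1/\sqrt{2r}$ and up to $e^k$ filters.

In this setting there is a sharp threshold at $r_\star=1/(2\sigma^2\log k)$, and it does not depend on the width. Below it, the error tends to zero. Above it, the error stays at least $1/2-o(1)$ for up to $e^k$ iterations, even in cases where two filters can represent an accurate classifier. All filters merge into the average feature, and learning to threshold makes the merged state stable. Above the threshold, at the original noise level and with a small negative initial bias, the separation from kernels reverses: a CNN with $k^2$ filters stays at chance while its own tangent kernel model reaches vanishing error.

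## 1 Introduction

A trained network can adapt its filters to the data, whereas its neural tangent kernel (NTK) must use the filters it was given [Jacot et al., 2018, Chizat et al., 2019]. Karp et al. [2021] identified a concrete benefit of this freedom, which they call *local signal adaptivity* (LSA). In their model an image has one patch $\pm\mathbf w_\star$ and $k$ patches of noise. SGD aligns a single filter with $\mathbf w_\star$ and lowers its bias until the noise is removed. A convolutional NTK (CNTK) of constant width cannot classify these images accurately.

A class of images is rarely defined by one pattern. In a remark in their Section 3, Karp et al. state that their result carries over to as many orthogonal features as the patch dimension, with signal $\sum_j\alpha_j\mathbf w_j^\star$ and a label determined by $\sum_j\alpha_j$. The remark does not specify the law of $\alpha$. We show that it fails for one of the simplest choices, and we find exactly where it begins to fail.

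**Our setting:** Each image contains one of $r$ orthonormal features, multiplied by the label. The network has $m$ soft-thresholding filters and fixed output weights. It is trained by large-batch SGD from a small random initialization. The noise level satisfies $\log k/\sqrt k\le\sigma\le1/\sqrt{2r}$. Section 3 gives the precise conditions.

**Our result:** In this setting SGD succeeds when $r$ is below
$$r_\star=\frac{1}{2\sigma^2\log k}$$
by any constant factor. When $r$ is above $r_\star$ by any constant factor, SGD does asymptotically no better than guessing (Theorem 1). At the noise level of Karp et al., $r_\star=k/(2\log^3k)$.

The number $r_\star$ is how many features a *single* filter can detect. Adding filters raises the number of features that the network can represent, but not the number that it learns. A polynomially wide CNTK has no such difficulty, so on this task training the network can be much worse than training its linearization (Theorem 2).

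The failure comes from the mechanism that produces LSA. Once the biases are negative, a spread among nearby filters lets more noise through the threshold and adds nothing to the average signal response. The filters merge early in training and then have no reason to separate.

## 2 Related work

**Signals among noise patches.** Lahoti et al. [2024] use a variant of the LSA model to separate the sample complexities of convolutional, locally connected and fully connected networks. Barnfield et al. [2025] study attention on a related sparse-token task, and show that signal strength above $\sqrt{2\log k}$ suffices for accurate representation. Both works have one signal direction. The scale $\sigma\sqrt{2\log k}$ is the universal threshold of Donoho and Johnstone [1994]. Beaglehole et al. [2023] study LSA tasks experimentally.

**Early alignment.** Neurons that start small align with a few directions [Maennel et al., 2018]. The closest failure result to ours is due to Boursier and Flammarion [2025]. They give a three-point regression problem on which gradient flow converges to a spurious stationary point at every width. Their result covers two trained layers and infinite time, which ours does not. Our result concerns population classification error, reaches chance level, holds for discrete stochastic steps at explicit polynomial scales, and has a matching upper bound.

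**Feature averaging.** Following Frei et al. [2023], Li et al. [2025] prove that gradient descent on orthogonal clusters learns averages of the cluster centers. In their setting the averaged network is accurate but not adversarially robust. Here averaging destroys ordinary accuracy. We must therefore prove that it persists while the loss remains far from optimal.

**When kernels do better.** Petrini et al. [2022] find worse generalization rates for feature learning than for lazy training in regression on the sphere. Yeom et al. [2026] study how overly strong feature learning can hurt generalization. Our gap is an optimization failure, and it remains with exact population gradients.

**Techniques.** We use the common potential from mean-field theory [Mei et al., 2018, Chizat and Bach, 2018] and the non-expansiveness of gradient steps on convex functions (see Hardt et al. [2016]). The upper bound uses a comparison argument for homogeneous networks, as in Ji and Telgarsky [2020] and Cao et al. [2022]. Symmetrizing the noise and applying a Littlewood–Offord bound both follow Karp et al. [2021]. The new ingredient is that, near the merged state, negative biases make both the potential and the loss convex up to an exponentially small error.

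## 3 Problem setup

**Relevant problem parameters.** An image is $X=(X_1,\dots,X_{k+1})$ with $X_i\in\mathbb R^d$. The features $\mathbf w_1^\star,\dots,\mathbf w_r^\star$ are orthonormal and unknown. We let $k\to\infty$, and all other parameters may depend on $k$.

**Assumption 1.** $\sigma\ge\log k/\sqrt k$, $\;1\le r\le d$, and $r\sigma^2\le1/2$.

**Data distribution.** Draw $y\in\{\pm1\}$ and $J\in[r]$ independently and uniformly. One patch, at an arbitrary position, equals $y\mathbf w_J^\star$. The other $k$ patches are independent $\mathcal N(0,\sigma^2I_d)$. The case $r=1$, $\sigma=\log k/\sqrt k$ is the distribution of Karp et al. We write $\operatorname{err}(f)=\Pr[yf(X)\le0]$.

**CNN architecture.** With $\phi_b(z)=(z+b)_+-(b-z)_+$, the network is
$$f(X)=\sum_{i=1}^{k+1}g(X_i),\qquad g(x)=\frac1m\sum_{l=1}^m\phi_{b_l}(\langle\mathbf w_l,x\rangle).$$

**How to represent this concept class.** A filter equal to the sum of $r_0$ features responds to each of them with $1$. Its largest response to the noise is about $\sigma\sqrt{2r_0\log k}$. A good network therefore divides the features among its filters.

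**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) If $r_\star\ge3/2$, put $m_0=\lceil r/\lfloor2r_\star/3\rfloor\rceil\le\lceil3\log k\rceil$. For every $m\ge m_0$, some network has error at most $m_0/\sqrt k$.*

*(b) Every one-filter network has error at least $\frac12(1-r_\star/r)-o(1)$.*

**Training algorithm.** We run $T$ steps of SGD on the logistic loss $\ell(yf(X))$, where $\ell(z)=\log(1+e^{-z})$. Each step uses $n$ fresh samples. The learning rate is $m\eta$ for filters and $m\eta/k$ for biases, and the derivative of $z_+$ at zero is taken to be zero. The factor $m$ cancels the normalization in $g$. For $m=1$ and zero initial bias, this is Algorithm 1 of Karp et al.

**Assumption 2.** $m,d,T\le e^k$, $\;\eta\le k^{-20}$, and $n\ge dk^{45}(1+\eta T)^2$.

**Assumption 3.** The filters start as independent $\mathcal N(0,\sigma_0^2I_d)$ vectors with $0<\sigma_0\le k^{-22}/\sqrt d$, and one of the following holds:

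- (i) all biases start at $0$, and $\eta\ge k^{3/2}\sigma_0$;
- (ii) all biases start at $-\sigma_0$, $\;r\ge\sqrt k$, and $m\le e^{r/10}$.

As in Karp et al., the batch is large enough to keep the accumulated sampling error small. Exact population gradients are also allowed. Case (i) includes their initialization $\sigma_0=k^{-100}/\sqrt{kd}$ with $\eta=k^{-99}$. We add case (ii) for the comparison with kernels, because the tangent model at zero bias is linear in the image. We have not optimized the exponents.

**Additional notation.** We write $f_t$ for the network after $t$ steps, and $\varphi,\Phi$ for the standard normal density and distribution function. Constants are absolute, and $o(1)$ is uniform over the allowed parameters. *W.h.p.* means with probability $1-e^{-\Omega(\sqrt k)}$. Put
$$\mathbf u=\frac1{\sqrt r}\sum_j\mathbf w_j^\star,\qquad s=\frac1{\sigma\sqrt r},\qquad N=k\,\Phi(-s),\qquad\Lambda=k\sigma^2.$$
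Thus $N$ is the expected number of noise patches whose projection on $\mathbf u$ exceeds that of a feature.

## 4 Neural network results

**Theorem 1** (Main result). *Under Assumptions 1–3, for all sufficiently large $k$, the following hold w.h.p.*

*(a) For every $t\le T$ with $\eta t\ge k^{-6}$,*
$$\operatorname{err}(f_t)\ge\frac12-\frac3{\sqrt N}.$$

*(b) If $\eta T\ge k^6$ and $N':=N+1/k\le1/2$, then $\operatorname{err}(f_T)=O(N'\log(1/N'))$.*

Neither bound involves $m$. Since $s^2=2(r_\star/r)\log k$, Gaussian tail estimates give the threshold.

**Corollary 1.** *Fix $\vartheta\in(0,1)$. Under Assumptions 1–3 with $\eta T\ge k^6$, w.h.p.*

- *$\operatorname{err}(f_T)\le k^{-\vartheta+o(1)}$ if $r\le(1-\vartheta)r_\star$;*
- *$\operatorname{err}(f_T)\ge\frac12-k^{-\vartheta/(2+2\vartheta)+o(1)}$ if $r\ge(1+\vartheta)r_\star$.*

When $d$, $m$ and $1/\eta$ are polynomial in $k$, the upper bound needs only polynomial time and samples. Full proofs are in Appendix A. We describe the main steps here.

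**Merging into the average feature.** While the network is tiny, noise barely affects the gradient. The signal raises each bias until its filter responds to all $r$ features. From then on all filters receive nearly the same update, which overwhelms their initial differences.

**Lemma 1** (Sketched). *At time $\eta t\approx k^{-6}$, all filters and biases are within $O(k^{-11})$ of a common point $(c\mathbf u,b)$.*

**Stability of the merged state.** Every filter descends the same potential $V$. The signal part of $V$ is linear as long as the filter responds to every feature. The noise part has curvature only on the hyperplane $\langle\mathbf w,x\rangle+b=0$, and its sign there is the sign of $g(x)$. If the biases are negative and the filters are close, then $g\ge0$ on nearly all of this hyperplane.

**Lemma 2** (Sketched). *Near a merged state that responds to every feature, the Hessians of $V$ and of the loss have norm $O(\Lambda)$. If $b\le-k^{-2}$, their eigenvalues are at least $-e^{-2k}$.*

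The bound for $V$ keeps the filters close to one another. The bound for the loss keeps their mean close to the line through $\mathbf u$.

**Thresholding starts before the filters can separate.** Until the bias is negative, differences between filters may grow at rate $O(\Lambda)$. This period is short.

**Lemma 3** (Sketched). *After time $O(1/\Lambda)$, the common bias is below $-k^{-2}$ and stays there.*

The spread therefore grows by only a constant factor over the whole run.

**From merging to error.** A merged network sees a patch only through its projection on $\mathbf u$. If $N$ is large, many noise patches contribute as much as the signal, with independent random signs. If $N$ is small, a threshold just below the signal removes nearly all noise, and SGD attains a comparable loss.

## 5 Kernel results

At initialization (ii), the finite-width CNTK model of Karp et al. is, up to scaling,
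$$f^{\rm lin}_W(X)=\frac1m\sum_{i=1}^{k+1}\sum_{l=1}^m\langle\mathbf w_l,X_i\rangle\,\mathbf 1\{|\langle\mathbf w_l^{(0)},X_i\rangle|\ge\sigma_0\}.$$
Its features are the derivatives of the CNN with respect to its filters at initialization. We train $W=(\mathbf w_l)$ from zero by logistic-loss SGD, with the same learning rate $m\eta$, batch size and number of steps as the CNN.

**Theorem 2.** *Suppose Assumptions 1, 2 and 3(ii) hold, with $\sigma=\log k/\sqrt k$, $m\ge k^2$ and $\eta T\ge k^6$. With probability $1-O(k^{-1/4})$, the final CNTK iterate has error $O(k^{-1/3})$.*

The proof, in Appendix B, approximates a cubic feature detector with the frozen gates. There is no conflict with the kernel lower bound of Karp et al., which concerns constant width.

## 6 Examples

Both examples assume the training regime of Assumptions 2 and 3, with $\eta T\ge k^6$.

**Two features can be too many.** Take $\sigma=1/\sqrt{3\log k}$ and initialization (i), so that $r_\star=3/2$. SGD learns the task with one feature. With two features, two filters can achieve error $2/\sqrt k$. Yet at every width up to $e^k$, SGD w.h.p. has error at least $1/2-k^{-1/8+o(1)}$.

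**The separation reverses.** Take $\sigma=\log k/\sqrt k$ and $d=\lceil1/\sigma^2\rceil$, the regime of the original kernel lower bound. Let $r=\lfloor1/(2\sigma^2)\rfloor$ and $m=k^2$, and use initialization (ii). Then $N=\Theta(k)$, and with probability $1-o(1)$,
$$\operatorname{err}(\text{CNN})\ge\tfrac12-O(k^{-1/2}),\qquad\operatorname{err}(\text{its CNTK})=O(k^{-1/3}).$$
An accurate CNN with $O(\log k)$ filters exists.

## 7 Conclusion

In the training regime where LSA was established, and for $r\sigma^2\le1/2$, it extends to $(1+o(1))/(2\sigma^2\log k)$ features and no further. Extra filters do not help, because they merge before thresholding begins.

Our lower bound does not cover small batches, a fixed batch size used for arbitrarily long, large initialization, trained output weights, or $r\sigma^2>1/2$. It would be useful to know which of these changes lets the filters specialize.

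# A Full proofs for Sections 3 and 4

## A.1 Notation and gradient calculations

Throughout, $k$ is sufficiently large. By rotation invariance we take $\mathbf w_j^\star=e_j$. Assumption 1 gives
$$\log^2k\le\Lambda\le k/2,\qquad\sqrt2\le s\le\sqrt k/\log k,\qquad r\le k/(2\log^2k).$$
The function $\phi_b(z)$ is odd, nondecreasing and 2-Lipschitz in $z$. It is 1-Lipschitz in $b$, and $\phi_0(z)=z$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{L^p}$ for moments. For $\theta=(\mathbf w,b)$ and $\Theta=(\theta_1,\dots,\theta_m)$, put
$$\|\theta\|^2=|\mathbf w|^2+kb^2,\qquad\|\Theta\|^2=\frac1m\sum_l\|\theta_l\|^2.$$
All gradients, Hessians and projections in parameter space refer to these norms. If $L$ is the population loss and $\xi_t$ the sampling error, the algorithm is
$$\Theta_{t+1}=\Theta_t-\eta(\nabla L(\Theta_t)+\xi_t).\tag{1}$$

Let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be independent $\mathcal N(0,\sigma^2I)$, and put $S_p=\sum_{i\le p}g(\epsilon_i)$. Since $g$ is odd, $S_p$ is symmetric and $yf(X)$ has the law of $F=g(e_J)+S_k$. Define
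$$q(z)=-\mathbb E\,\ell'(z+S_k),\qquad h(z)=\tfrac12\mathbb E\big[\ell'(g(e_J)+S_{k-1}+z)-\ell'(g(e_J)+S_{k-1}-z)\big].$$
Both functions are $\frac14$-Lipschitz. The function $q$ is nonincreasing with values in $[0,1]$, and $q(0)=1/2$. The function $h$ is odd and nondecreasing, with $|h|\le1/2$.

The $l$-th component of $\nabla L(\Theta)$ is $\nabla V_\Theta(\theta_l)$, where
$$V_\Theta(\mathbf w,b)=\mathbb E\Big[\ell'(F)\Big(\phi_b(w_J)+\sum_{i\le k}\phi_b(\langle\mathbf w,\epsilon_i\rangle)\Big)\Big]$$
and $F$ is held at its value under $\Theta$. At kinks we use the algorithm's derivative convention. Averaging over the sign of each $\epsilon_i$ gives
$$V_\Theta(\mathbf w,b)=-\frac1r\sum_{j\le r}q(g(e_j))\,\phi_b(w_j)+2k\,\mathbb E\big[h(g(\epsilon))(\langle\mathbf w,\epsilon\rangle+b)_+\big].\tag{2}$$

A unit direction $v=(v_w,v_b)$ satisfies $\mathbb E(\langle v_w,\epsilon\rangle+v_b)^2\le\sigma^2$, because $1/k\le\sigma^2$. The gradients of the two terms in (2) therefore have norms at most
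$$3\qquad\text{and}\qquad2k\sigma\|h(g(\epsilon))\|_{L^2},\tag{3}$$
respectively. In particular $\|\nabla V_\Theta\|\le k$.

Finally, set
$$\zeta=\frac{k^{-20}}{1+\eta T},\qquad t_1=\lceil k^{-6}/\eta\rceil,\qquad t_2=t_1+\lceil6000/(\eta\Lambda)\rceil.$$
We may assume $T\ge t_1$. Note that $\eta t_2=o(1)$.

## A.2 Frequently used facts

**Lemma 4** (Initialization and stochastic gradients). *W.h.p. the following hold. Every initial filter coordinate is at most $3\sqrt k\sigma_0$ in absolute value. In case (ii), every filter has some $j\le r$ with $w_j^{(0)}>\sigma_0$. For all $t<T$ and all $l$, $\|\xi_{t,l}\|\le\zeta$.*

*Proof.* The first claim fails with probability at most $2md\,e^{-9k/2}$. The second fails with probability at most $m\Phi(1)^r\le e^{-0.07r}$.

For the third, condition on the past. Each of the $d+1$ orthonormal coordinates of a filter's one-sample gradient is bounded in absolute value by $2\sum_i|X_{ij}|$ or by $(k+1)/\sqrt k$. It is therefore sub-Gaussian with parameter $O(k)$. Its batch average deviates by more than $\zeta/\sqrt{d+1}$ with probability at most $2\exp(-\Omega(n\zeta^2/(k^2d)))=e^{-\Omega(k^3)}$. Take a union bound over coordinates, filters and steps. ∎

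We work on this event from now on. In particular, each filter moves by at most $2\eta k$ per step.

**Lemma 5** (Small ball). *Let $Y_1,\dots,Y_k$ be i.i.d. and symmetric, with $\Pr[|Y_1|\ge a]\ge M/k$ for some $a,M>0$. Then $\Pr[\sum_iY_i<-4a]\ge\frac12-3/\sqrt M$.*

*Proof.* Erdős [1945] proved that a sum of $K$ numbers of magnitude at least $a$, with independent uniform signs, lies in a given open interval of length $2a$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}$. This is at most $(K+1)^{-1/2}$.

Condition on all the magnitudes and on the signs of the terms smaller than $a$. Let $K$ count the other terms. Five open intervals of length $2a$ cover $[-4a,4a]$. Since $K$ is binomial with mean at least $M$, we have $\mathbb E(K+1)^{-1}\le1/M$. Hence $\Pr[|\sum_iY_i|\le4a]\le5/\sqrt M$, and symmetry finishes the proof. ∎

**Lemma 6** (Comparison). *Consider (1) with $\|\nabla L\|\le k$ and $\|\xi_t\|\le\zeta$. Suppose $\eta(T-t_0)>k^5$ and $\|\Theta_{t_0}-\Theta^*\|\le k^2$. Suppose also that, for $t_0\le t<T$,*
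$$L(\Theta_{t+1})\le L(\Theta_t)+\eta\zeta^2,\qquad\langle\nabla L(\Theta_t),\Theta_t-\Theta^*\rangle\ge L(\Theta_t)-L^*.$$
*Then $L(\Theta_T)\le L^*+2/k$.*

*Proof.* Suppose $L(\Theta_t)>L^*+1/k$ for all $t_0\le t<T$. By induction, $\|\Theta_t-\Theta^*\|^2$ stays at most $k^4$ and falls at each step by at least
$$2\eta/k-2\eta\zeta k^2-4\eta^2k^2\ge\eta/k.$$
This contradicts $\eta(T-t_0)>k^5$. So some iterate has loss at most $L^*+1/k$, and later steps add at most $\eta T\zeta^2\le1/k$. ∎

If $\nabla^2L\preceq\eta^{-1}I$ along a step, Taylor's theorem gives the first of the two displayed hypotheses:
$$L(\Theta_{t+1})\le L(\Theta_t)-\eta\langle\nabla L,\nabla L+\xi_t\rangle+\tfrac\eta2\|\nabla L+\xi_t\|^2\le L(\Theta_t)+\eta\zeta^2.\tag{4}$$

## A.3 Neural network proofs

### A.3.1 The filters merge

**Lemma 1** (Full). *Let $\tau=\eta t_1=(1+o(1))k^{-6}$ and $\theta^\circ=\big(\frac{\mathbf u}{2\sqrt r},\frac1{2k}\big)$. Every filter satisfies $\|\theta_l^{(t_1)}-\tau\theta^\circ\|=O(k^{-11})$.*

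*Proof.* Let $R=\max_l\|\theta_l\|$, which is initially at most $k^{-20}$. We have $|g(e_j)|\le2R$ and $\|g(\epsilon)\|_{L^2}\le2\sigma R$. By (2), (3) and the Lipschitz bounds on $q$ and $h$, each filter's stochastic gradient is within $O(kR+\zeta)$ of the gradient of
$$V^\circ(\mathbf w,b)=-\frac1{2r}\sum_{j\le r}\phi_b(w_j).$$
Since $\|\nabla V^\circ\|\le3/2$, induction gives $R=O(k^{-6})$ up to step $t_1$. The discrepancy between the two gradients is thus $O(k^{-5})$.

Fix a filter. For $j\le r$, put $A_j=\mathbf 1\{w_j+b>0\}$ and $B_j=\mathbf 1\{w_j-b<0\}$. With $\alpha=\eta/(2r)$, the increments in one step are
$$\Delta w_j=\alpha(A_j+B_j\pm k^{-3}),\qquad\Delta b=\frac\alpha k\Big(\sum_{j\le r}(A_j-B_j)\pm k^{-3}\Big),\tag{5}$$
where $\pm k^{-3}$ denotes an error of at most that size. In particular $|\Delta b|=o(\alpha)$. Whenever $A_j+B_j\ge1$, each of $w_j$, $w_j+b$ and $w_j-b$ increases by at least $\alpha/2$. So the condition $A_j=1$ persists once it holds, as does $(A_j,B_j)=(1,0)$.

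At step 1, some $A_j$ equals 1. In case (ii) this already holds at step 0. In case (i), $A_j+B_j=1$ almost surely at step 0, and $\alpha\ge\sqrt k\sigma_0\log^2k$. By Lemma 4 the first step then makes every $A_j$ equal to 1. In both cases, $|w_j|,|b|\le\delta:=2k^{-20}$ at step 1, and $\alpha\le\delta/4$.

We claim that $b$ exceeds $2\delta$ within the next $M=\lceil8k\delta/\alpha\rceil$ steps. Over these steps, the negative increments of any $w_j$ total at most $\alpha k^{-3}M=o(\delta)$. Suppose $b\le2\delta$ throughout. A step with $B_j=1$ starts from $w_j<2\delta$ and raises $w_j$ by at least $\alpha/2$. Hence there are at most $7\delta/\alpha$ such steps for each $j$. Summing (5), the final bias is at least
$$-\delta+\frac\alpha k\Big((1-k^{-3})M-\frac{7r\delta}\alpha\Big)\ge(7-o(1))\delta,$$
a contradiction.

When $b$ first exceeds $2\delta$, every $w_j$ exceeds $-2\delta$. So all $A_j$ equal 1, and $w_j-b\ge-5\delta$. After at most $\lceil10\delta/\alpha\rceil$ more steps, all $B_j$ equal 0. The elapsed time $\eta t$ is then $O(kr\delta)=O(k^{-18})$. From this point on, $-\nabla V^\circ=\theta^\circ$. The total deviation at step $t_1$ is $O(k^{-18}+\tau k^{-5})=O(k^{-11})$. ∎

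### A.3.2 Curvature near the merged state

**Lemma 2** (Full). *Let $\bar\theta=(c\mathbf u,b)$ satisfy $c/\sqrt r-|b|\ge k^{-7}$. Let $\mathcal B$ be the ball of radius $\rho=2k^{-10}$ around $\bar\theta$. For $\Theta\in\mathcal B^m$ and $\theta\in\mathcal B$, the Hessians $\nabla^2V_\Theta(\theta)$ and $\nabla^2L(\Theta)$ exist and have eigenvalues in $[-\kappa,C\Lambda]$. Here $C$ is absolute. One may take $\kappa=C\Lambda$ in general, and $\kappa=e^{-2k}$ if $b\le-k^{-2}$.*

*Proof.* Every $\theta=(\mathbf w,b')\in\mathcal B$ has $|\mathbf w|\ge k^{-7}/2$ and $w_j>|b'|$ for all $j\le r$. Thus $\phi_{b'}(w_j)=w_j+b'$, and the first term of (2) is linear on $\mathcal B$.

The gradient of the second term is the Gaussian integral of a continuous function over a half-space. Put $\beta'=b'/(\sigma|\mathbf w|)$. Differentiating again in a unit direction $v$ gives
$$\nabla^2V_\Theta(\theta)[v,v]=\frac{2k\varphi(\beta')}{\sigma|\mathbf w|}\,\mathbb E\Big[h(g(\epsilon))\,(\langle v_w,\epsilon\rangle+v_b)^2\ \Big|\ \langle\mathbf w,\epsilon\rangle=-b'\Big].\tag{6}$$
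In the next two paragraphs, moments refer to this conditional law.

Conditionally, $\epsilon$ is Gaussian with mean of length $\sigma|\beta'|$ and covariance at most $\sigma^2I$. Hence
$$\|\langle v_w,\epsilon\rangle+v_b\|_{L^4}^2=O\big(\sigma^2(1+|\beta'|)^2\big).$$
Write $\langle\mathbf w_l,\epsilon\rangle=-b'+Y_l$, where $Y_l=\langle\mathbf w_l-\mathbf w,\epsilon\rangle$. The Gaussian $Y_l$ has absolute mean at most $2\rho\sigma|\beta'|$ and standard deviation at most $2\rho\sigma$. Since $|h(g(\epsilon))|\le\frac1{2m}\sum_l|Y_l-b'|$, we get $\|h(g(\epsilon))\|_{L^2}\le\sigma|\mathbf w|(1+|\beta'|)$. By Cauchy–Schwarz, (6) has absolute value $O(\Lambda\varphi(\beta')(1+|\beta'|)^3)=O(\Lambda)$.

Now suppose $b\le-k^{-2}$. Dropping the first ReLU of each activation gives
$$g(\epsilon)\ge-\frac1m\sum_l(b_l+b'-Y_l)_+.\tag{7}$$
The mean of $Y_l$ is $O(k^{-3})|b'|$. So $b_l+b'-Y_l$ is Gaussian with mean at most $-k^{-2}$ and standard deviation at most $4k^{-10}$. Its positive part has $L^2$ norm at most $e^{-k^2}$. The same bound then holds for the negative part of $h(g(\epsilon))$. Hence (6) is at least $-O(k^8e^{-k^2})\ge-e^{-2k}$.

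It remains to treat $L$. The variable $\ell'(F)$ is Lipschitz in $\Theta$, with a Lipschitz constant that has all moments. At each $\Theta\in\mathcal B^m$ it is almost surely continuously differentiable. Dominated convergence and (6) therefore show that $\nabla V_\Theta(\theta)$ is jointly $C^1$ in $(\Theta,\theta)$. For a unit direction $U=(v_l)$,
$$\nabla^2L(\Theta)[U,U]=\mathbb E[\ell''(F)\dot F^2]+\frac1m\sum_l\nabla^2V_\Theta(\theta_l)[v_l,v_l],$$
where $\dot F=\dot g(e_J)+\sum_i\dot g(\epsilon_i)$ is the derivative along $U$. The function $\dot g$ is odd, and $|\dot g(x)|\le\frac1m\sum_l(2|\langle v_{l,w},x\rangle|+|v_{l,b}|)$. Thus $\mathbb E\dot F^2\le9+9\Lambda$, and the first term lies in $[0,O(\Lambda)]$. ∎

### A.3.3 The bias becomes negative

Let $\mathcal M$ be the subspace of parameters whose $m$ components are equal and of the form $(c\mathbf u,b)$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$. By (2), $\nabla L$ maps $\mathcal M$ into $\mathcal M$. Indeed, on $\mathcal M$ all features receive the same weight, and the activations on noise depend only on $\langle\mathbf u,\epsilon\rangle$.

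Write $\bar\theta=(c\mathbf u,b)$ for the common component of $\Pi\Theta$. We call $\Theta$ **merged** if
$$\max_l\|\theta_l-\bar\theta\|\le k^{-10},\qquad c/\sqrt r-|b|\ge k^{-7},\qquad L(\Theta)\le\log2.\tag{8}$$
Put
$$\gamma=c/\sqrt r+b,\qquad\mu=k\sigma c/2,\qquad\beta=b/(\sigma c)=kb/(2\mu).$$

**Lemma 7** (Drift). *A step from a merged iterate satisfies:*

*(a) $k\Delta b\le\eta$.*

*(b) If $\mu\le1.35$ and $\beta\le50/\Lambda$, then $\Delta\mu\ge\eta\Lambda/70$.*

*(c) If $\mu\ge1.3$ and $|\beta|\le50/\Lambda$, then $k\Delta b\le-\eta/60$.*

*Proof.* By Lemma 2, $\nabla L(\Theta)+\xi$ is within $O(k^{-9})$ of $\nabla L(\Pi\Theta)$. In this proof $q$, $h$ and $S_p$ refer to $\Pi\Theta$, and $Z$ is standard normal. Equation (2) gives
$$k\Delta b/\eta=q(\gamma)-2k\,\mathbb E\big[h(\sigma c\,\phi_\beta(Z))\mathbf 1\{Z>|\beta|\}\big]+O(k^{-8}),\tag{9}$$
$$\Delta\mu/\eta=\frac\Lambda2\Big(s\,q(\gamma)-2k\,\mathbb E\big[h(\sigma c\,\phi_\beta(Z))Z\,\mathbf 1\{Z>-\beta\}\big]\Big)+O(k^{-8}).\tag{10}$$
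In (9) we used oddness to discard $\{|Z|<\beta\}$ when $\beta>0$. Since $\gamma>0$, we have $q(\gamma)\le1/2$. The expectation in (9) is nonnegative, so (a) follows.

For (b), $\gamma\le2c/\sqrt r=4\mu s/k=o(1)$, so $q(\gamma)=1/2-o(1)$. Also $|h(z)|\le|z|/4$ and $|\phi_\beta(Z)|\le|Z|+\beta_+$. The subtracted term in (10) is therefore at most $\mu(1/2+o(1))$. Thus
$$\Delta\mu/\eta\ge\tfrac\Lambda4\big(\sqrt2-1.35-o(1)\big)\ge\Lambda/70.$$

For (c), put $\nu=\sqrt k\sigma c=2\mu/\sqrt k$. We first bound $\nu$. The variable $\phi_\beta(Z)-Z$ is centered and bounded by $|\beta|$, so $\mathbb E|S_k|\ge\nu(\sqrt{2/\pi}-|\beta|)$. Also $\gamma\le2\nu s/\sqrt k=o(\nu)$. Using $\|\nabla L\|\le k$ and $\ell(z)\ge(-z)_+$,
$$\log2+k^{-9}\ge L(\Pi\Theta)\ge\tfrac12\mathbb E|S_k|-\gamma\ge\nu(\varphi(0)-o(1)).$$
Hence $\nu\le2$. Moreover $\mathbb E(\gamma+S_{k-1})^2\le2\nu^2$.

On $|\beta|<Z\le\log k$, the argument of $h$ in (9) is nonnegative and $o(1)$. By the definition of $h$ and Chebyshev's inequality, $h(z)\ge az$ on this range, for an absolute constant $a>0$. If $\mu\le k^{1/4}$, then $\nu=o(1)$ and we may take $a=\ell''(0)-o(1)=1/4-o(1)$.

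The subtracted term in (9) is thus at least $4a\mu(\varphi(0)-o(1))$. For $1.3\le\mu\le k^{1/4}$ this is at least $0.518$. For $\mu>k^{1/4}$ it tends to infinity. Since $q(\gamma)\le1/2$, (c) follows. ∎

**Lemma 3** (Full). *Let $t_1\le t\le T$, and suppose $\Theta_{t'}$ is merged for all $t_1\le t'<t$. Then $c_t>0$ and $\beta_t\le50/\Lambda$. If $t\ge t_2$, then $b_t\le-k^{-2}$.*

*Proof.* One step changes $\mu$ and $kb$ by $O(k^{-18})$. By Lemma 1, at step $t_1$ we have $kb=(1+o(1))\tau/2$ and $\mu=(1+o(1))\Lambda s\tau/4$. In particular $\mu>0$ and $kb\le70\mu/\Lambda$.

The last inequality says $\beta\le35/\Lambda$. While $\mu\le1.35$, Lemma 7(a,b) preserves it and makes $\mu$ increase. So $\mu$ exceeds $1.35$ within $95/(\eta\Lambda)$ steps, and at that moment $kb\le95/\Lambda$.

From then on we maintain $\mu\ge1.3$ and $kb\le100/\Lambda$, which together imply $\beta\le50/\Lambda$. The first condition persists because $\mu$ increases whenever $\mu\le1.35$, by Lemma 7(b). The second persists because $kb$ decreases by at least $\eta/60$ whenever $|kb|\le100/\Lambda$, by Lemma 7(c).

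The same decrease brings $kb$ below $-1/\Lambda$ within $5800/(\eta\Lambda)$ further steps and keeps it there. Finally, $1/(k\Lambda)\ge k^{-2}$. ∎

### A.3.4 The filters stay merged

**Lemma 8.** *Every $\Theta_t$ with $t_1\le t\le T$ is merged, and (4) holds for $t_1\le t<T$.*

*Proof.* Let
$$D=\max_{l,l'}\|\theta_l-\theta_{l'}\|+\|\Theta-\Pi\Theta\|.$$
Some filter is within $\|\Theta-\Pi\Theta\|$ of $\bar\theta$, so every filter is within $D$ of $\bar\theta$. Also, $\mathbb EF=\gamma$ whenever every filter has $w_{l,j}>|b_l|$ for all $j\le r$.

*Base case.* At step $t_1$, Lemma 1 gives
$$D=O(k^{-11}),\qquad c/\sqrt r-|b|\ge(1-o(1))k^{-7}\log^2k,\qquad\mathbb EF^2=O(k^{-11}).$$
Since $\ell(z)\le\log2-z/2+z^2/8$, we get $L(\Theta_{t_1})\le\log2-2k^{-7}$. So $\Theta_{t_1}$ is merged.

Now assume that steps $t_1,\dots,t-1$ are merged. For each such step $t'$, the points $\Theta_{t'}$, $\Pi\Theta_{t'}$ and $\Theta_{t'+1}$ lie in the convex set $\mathcal B^m$ of Lemma 2, centered at $\bar\theta_{t'}$. We check the three conditions in (8) at step $t$.

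*Loss.* Since $\eta C\Lambda\le1$, inequality (4) holds at each of these steps. Thus $L(\Theta_t)\le\log2-k^{-7}$.

*Response to the features.* From $\ell(z)\ge\log2-z/2$ we get $\gamma_t=\mathbb EF\ge2k^{-7}$. If $b_t\le0$, this gives the second condition in (8). If $b_t>0$, Lemma 3 gives $b_t=o(c_t/\sqrt r)$, and the condition again follows.

*Spread.* By Lemma 2, the maps $\theta\mapsto\theta-\eta\nabla V_{\Theta_{t'}}(\theta)$ and $\Theta\mapsto\Theta-\eta\nabla L(\Theta)$ are $(1+\eta\kappa_{t'})$-Lipschitz on $\mathcal B$ and $\mathcal B^m$, respectively. The first map is the same for all filters. The second sends $\Pi\Theta_{t'}$ into $\mathcal M$. Therefore
$$D_{t'+1}\le(1+\eta\kappa_{t'})D_{t'}+3\eta\zeta.$$
By Lemmas 2 and 3,
$$\sum_{t'}\eta\kappa_{t'}\le\eta(t_2-t_1)C\Lambda+\eta Te^{-2k}=O(1).$$
So $D_t=O(k^{-11}+\eta T\zeta)=O(k^{-11})$, with a constant independent of $t$. This is below $k^{-10}$, which closes the induction. ∎

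### A.3.5 Conclusion: proof of Theorem 1

**Part (a).** We may assume $N\ge1$. By Lemma 8, $\Theta_t$ is merged. Hence $\gamma\ge k^{-7}$ and $g(e_j)\le2\gamma$ for every $j\le r$.

Let $\bar g(x)=\phi_b(c\langle\mathbf u,x\rangle)$. The event $|\langle\mathbf u,\epsilon\rangle|\ge1/\sqrt r$ has probability $2N/k$, and on it $|\bar g(\epsilon)|\ge\gamma$. The Lipschitz bounds for $\phi$ give $\mathbb E|g(\epsilon)-\bar g(\epsilon)|\le3k^{-10}$. By Markov's inequality,
$$\Pr[|g(\epsilon)|\ge\gamma/2]\ge2N/k-6k^{-3}\ge N/k.$$
Lemma 5 with $a=\gamma/2$ yields
$$\operatorname{err}(f_t)\ge\Pr[S_k<-2\gamma]\ge\tfrac12-3/\sqrt N.$$

**Part (b).** Here $N\le1/2$, so $s\to\infty$. Put $z=s-1/s$ and $\lambda=\log(1/N')\le\log k$. Let every component of $\Theta^*$ equal
$$\theta^*=\frac{\lambda s}\sigma(\mathbf u,-\sigma z).$$
Then $w_j^*+b^*=\lambda$ for $j\le r$, and $\|\theta^*\|\le\lambda(s/\sigma+\sqrt ks^2)\le k^{3/2}$. Since $\|\Theta_{t_2}\|\le k$, we have $\|\Theta_{t_2}-\Theta^*\|\le k^2$.

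Fix $t\ge t_2$ and a filter $(\mathbf w,b')$ of $\Theta_t$. By Lemma 8 and (2), with $Z=\langle\mathbf u,\epsilon\rangle/\sigma$,
$$\langle\nabla V_{\Theta_t}(\mathbf w,b'),\theta^*\rangle=\lambda\,\mathbb E\ell'(F)+2k\lambda s\,\mathbb E\big[h(g(\epsilon))\,\mathbf 1\{\langle\mathbf w,\epsilon\rangle+b'>0\}\,(Z-z)\big].$$
We split $h(g(\epsilon))$ into its positive and negative parts.

On the event in the indicator, (7) still holds with $Y_l=\langle\mathbf w_l-\mathbf w,\epsilon\rangle$. Now $Y_l$ is centered, with standard deviation at most $2k^{-10}$, and $b_l+b'\le-k^{-2}$ by Lemma 3. So the negative part, restricted to this event, has $L^2$ norm at most $e^{-k^2}$. It contributes at most $e^{-k}$.

The positive part is at most $1/2$, so it contributes at most
$$k\lambda s\,\mathbb E(Z-z)_+\le k\lambda s\,\varphi(z)/z^2\le3\lambda N.$$
The last step uses $\varphi(z)\le e\,\varphi(s)$ and $\varphi(s)\le(s+1/s)\Phi(-s)$.

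The network is positively homogeneous of degree one in $\Theta$, so $\langle\nabla L(\Theta),\Theta\rangle=\mathbb E[\ell'(F)F]$. Average the bounds above over the filters. By convexity of $\ell$ and $\ell(\lambda)\le N'$,
$$\langle\nabla L(\Theta_t),\Theta_t-\Theta^*\rangle\ge\mathbb E[\ell'(F)(F-\lambda)]-3\lambda N-e^{-k}\ge L(\Theta_t)-N'-3\lambda N-e^{-k}.$$
Lemma 6 with $t_0=t_2$ gives $L(\Theta_T)=O(N'\log(1/N'))$. Finally, $\operatorname{err}(f_T)\le L(\Theta_T)/\log2$. ∎

## A.4 Proof of Proposition 1

**Part (a).** Let $r_0=\lfloor2r_\star/3\rfloor\ge r_\star/3$. Since $r\le r_\star\log k$, we have $m_0\le\lceil3\log k\rceil$. Split the features into $m_0$ groups of size at most $r_0$. For each group, take the sum of its features as a filter, with bias $-a$ for some $a\in(0,1)$. Set all remaining parameters to zero.

Every feature has response $(1-a)/m>0$. Since $\sigma^2r_0\le1/(3\log k)$, the probability that some noise patch activates some filter is at most $2m_0k\,\Phi(-a\sqrt{3\log k})$. For $a$ close enough to 1, this is at most $m_0/\sqrt k$.

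**Part (b).** We may assume $r\ge r_\star$ and $\mathbf w\ne0$. Choose $z$ with $k\Phi(-z)=\log k$, so that $z^2=(2-o(1))\log k$. At most $1/(\sigma z)^2=(1+o(1))r_\star$ features have $w_j>\sigma z|\mathbf w|$.

Every other feature has $g(e_j)\le a:=\phi_b(\sigma z|\mathbf w|)$. If $a=0$, symmetry gives error at least $1/2$ on that feature. If $a>0$, Lemma 5 with $M=\log k$ gives error at least $1/2-o(1)$. Averaging over $j$ proves the claim. ∎

# B Full proof for Section 5

*Proof of Theorem 2.* We first construct a good predictor. Put $\mathbf z_l=\mathbf w_l^{(0)}/\sigma_0\sim\mathcal N(0,I)$, and define
$$\mathbf a_l=\sum_{j\le r}(z_{l,j}^2-1)e_j,\qquad G(x)=\frac1m\sum_l\langle\mathbf a_l,x\rangle\,\mathbf 1\{|\langle\mathbf z_l,x\rangle|\ge1\}.$$
For $x\ne0$, let $Z=\langle\mathbf z_l,x\rangle/|x|$. Then $\mathbb E[z_{l,j}^2-1\mid Z]=(x_j^2/|x|^2)(Z^2-1)$. Also $\mathbb E[(Z^2-1)\mathbf 1\{|Z|\ge a\}]=2a\varphi(a)$ for $a\ge0$. Over the initialization, therefore,
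$$\mathbb E\,G(x)=\chi(|x|)\sum_{j\le r}x_j^3,\qquad\operatorname{Var}G(x)\le\frac2m\sum_{j\le r}x_j^2,$$
where $\chi(p)=2p^{-3}\varphi(1/p)\le1$.

Let $W^*$ have components $(\log k)\,\mathbf a_l/\chi(1)$. Its margin has the law of $(\log k)(1+Y)$, where
$$\chi(1)\,Y=G(e_J)-\chi(1)+\sum_{i\le k}G(\epsilon_i).$$
Since $G$ is odd, the noise terms are independent and centered given the initialization. Using $\mathbb E(\sum_{j\le r}\langle e_j,\epsilon\rangle^3)^2=15r\sigma^6$,
$$\chi(1)^2\,\mathbb E_{\rm init}\mathbb E\,Y^2\le\frac2m+k\Big(15r\sigma^6+\frac{2r\sigma^2}m\Big)=O\Big(\frac{\log^4k}k\Big).$$
In the norm $\|W\|^2=\frac1m\sum_l|\mathbf w_l|^2$, we also have $\mathbb E_{\rm init}\|W^*\|^2=O(r\log^2k)=O(k)$.

By Markov's inequality, with probability $1-O(k^{-1/4})$, both $\|W^*\|\le k^2$ and $\mathbb EY^2=O(k^{-3/4}\log^4k)$. Since $\ell$ is 1-Lipschitz, the population loss of the tangent model then satisfies
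$$L(W^*)\le\ell(\log k)+(\log k)\,\mathbb E|Y|=O(k^{-1/3}).$$

It remains to analyze training. The margin is linear in $W$, with second moment at most $(1+\Lambda)\|W\|^2$. Hence $L$ is convex, $\|\nabla L\|\le\sqrt{1+\Lambda}\le k$, and $\nabla^2L\preceq\frac14(1+\Lambda)I$. The sampling bound of Lemma 4 holds with the same proof, so (4) holds at every step. Convexity gives $\langle\nabla L(W),W-W^*\rangle\ge L(W)-L(W^*)$.

Lemma 6 with $t_0=0$ now yields $L(W_T)\le L(W^*)+2/k=O(k^{-1/3})$. The classification error is at most $L(W_T)/\log2$. ∎
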